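\documentclass{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{fullpage}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newcommand{\eol}{\mathsf{EoL}}
\newcommand{\rk}{\mathsf{rk}}
\newcommand{\dd}{\mathsf{dd}}
\newcommand{\head}{\mathsf{head}}
\newcommand{\relu}{\mathrm{ReLU}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\title{Rank and Chain of Thought via Greedy Elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Ehrenfeucht-Haussler \emph{rank} of a function is the least number of \emph{Chain of Thought} steps in which a single-layer Transformer with one hard-attention head can compute it. We give a short proof of this theorem of Barcel\'o, Kozachinskiy and Steifer. We set every matrix of the Transformer to plus or minus the identity, and give weight $2^{-j}$ to the $j$-th leaf of a decision tree. The Transformer then greedily erases leaves that contradict the input. After as many steps as the rank, the first remaining leaf is the correct one. With diagonal query matrices, the same argument proves the multi-head version of the theorem.
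\end{abstract}

\section{Introduction}
\label{sec:intro}

The \emph{rank} of a Boolean function was defined by \citet{EH89} as a tool for learning decision trees. \citet{BKS25} extended it to functions over arbitrary finite alphabets and found that it also measures a resource of Transformers. The rank $\rk(f)$ is equal to $\dd^{(1)}(f)$, the least number of \emph{Chain of Thought} (CoT) steps in which a single-layer decoder with one hard-attention head computes $f$.

Most of their proof is devoted to the inequality $\dd^{(1)}(f)\le\rk(f)$. They program a decoder to walk down a decision tree, one query per step. The construction has four groups of coordinates, which hold the queries of the tree, the current node, the latest answer, and a constant. The query matrix moves data from one group to another. The feed-forward network stores the edges of the tree and finds the next node using one conjunction per edge.

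Our starting point is that the decoder does not have to follow the tree. It is enough to erase the leaves that lie to the left of the correct one, and a greedy rule does this at least as fast as the tree does. An attention layer carries out such a rule without being programmed: attention makes the greedy choice, and $\relu$ erases.

The paper contains the following results.
\begin{itemize}
\item We prove that $\rk(f)=\dd^{(1)}(f)$, in the model of \cite{BKS25} and for all finite input and output alphabets. Our decoder has one coordinate per leaf, and each of its five matrices is $I$ or $-I$. It has no representation of inner nodes and no transition function. Its correctness rests on the inequality $\sum_{j=m+1}^{d}2^{-j}<2^{-m}$.

\item We prove in the same way that $\rk^{(H)}(f)=\dd^{(H)}(f)$ for every number $H$ of heads. Each head applies the greedy rule to its own ordering of the leaves.
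\end{itemize}

Both equalities are due to \cite{BKS25}. What is new is the passage from trees to decoders. The converse passage and the comparison with the classical Boolean definition (Proposition~\ref{prop:bool}) follow the arguments of \cite{BKS25}. We include them to make the paper self-contained.

\paragraph{Related work.}
The only earlier proof that we know is the one described above. Our comparisons refer to the arXiv text of \cite{BKS25}; we have not checked them against its conference and journal versions. Among later works, \citet{AHRH25} prove CoT lower bounds for hard attention with several layers, and \citet{DCD26} implement graph traversals in a variant of the model of \cite{BKS25}. \citet{LAH26} show that a soft-attention Transformer with fixed matrices can simulate other Transformers through its input embedding. Our Corollary~\ref{cor:fixed} is in the same spirit, but is obtained by different means.

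The ingredients of our argument are classical. Discarding candidates that contradict the data is the version space method of \citet{Mit82}. \citet{Blu92} arranged the leaves of a low-rank tree in a list in order to turn the tree into a decision list. Geometrically decreasing weights are the standard way to write a decision list as a linear threshold function (see, e.g., \cite{KS06}). Our induction is of the kind known as ``greedy stays ahead'' \cite{KT06}.

\paragraph{Organization of the paper.}
Sections~\ref{sec:dt} and~\ref{sec:dec} recall the definitions of rank and of decoders. Section~\ref{sec:one} proves the main theorem, and Section~\ref{sec:multi} treats several heads. Section~\ref{sec:final} discusses dimension and precision.

\section{Assignment Queries and Rank}
\label{sec:dt}

The definitions in this section and the next are those of \cite{BKS25}. Throughout, $\Sigma_1,\ldots,\Sigma_n,O$ are non-empty finite sets, $n\ge1$, and
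\[f\colon\Sigma_1\times\ldots\times\Sigma_n\to O.\]
A \emph{query} is any function of the input $\bar w=(\sigma_1,\ldots,\sigma_n)$. In a \emph{decision tree}, each inner node holds a query and has one outgoing edge for each value of this query, labeled by that value. Each leaf is labeled by an element of $O$. An input travels from the root to a leaf along the edges labeled by its answers. The tree \emph{computes} $f$ if every $\bar w$ reaches a leaf labeled $f(\bar w)$.

An \emph{assignment} is a pair $(i,\sigma)$ with $1\le i\le n$ and $\sigma\in\Sigma_i$. It is \emph{consistent} with $\bar w$ if $\sigma_i=\sigma$. Let $A$ be the set of all assignments. Each ordering $\tau(1),\ldots,\tau(|A|)$ of $A$ defines an \emph{a-query} $q_\tau$, whose answer is the earliest assignment consistent with the input.

\begin{definition}
The \emph{rank} $\rk(f)$ is the least $r$ such that some decision tree of depth $r$, all of whose queries are a-queries, computes $f$.
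\end{definition}

\paragraph{Boolean case.}
\citet{EH89} work with \emph{Boolean} decision trees, in which every inner node reads one bit. Leaves have rank $0$, and a node with children of ranks $r_0\le r_1$ has rank $\max\{r_0+1,r_1\}$. A tree has the rank of its root. The next proposition reconciles the two notions. It is not used in the proofs of the theorems.

\begin{proposition}[\cite{BKS25}]
\label{prop:bool}
For $f\colon\{0,1\}^n\to\{0,1\}$, the least rank of a Boolean decision tree for $f$ is $\rk(f)$.
\end{proposition}

\begin{proof}
We convert between Boolean trees of rank at most $r$ and a-query trees of depth at most $r$, by induction on $r$. For $r=0$, both are single leaves.

Given a Boolean tree, follow a path from the root to a leaf, always taking a child of maximal rank. The subtrees hanging off this path have rank at most $r-1$. Each edge leaving the path corresponds to an assignment. List these assignments from top to bottom, omitting repetitions, and append the rest of $A$. The resulting a-query tells whether and where the input leaves the path. By induction, $r-1$ further a-queries suffice.

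Given an a-query tree with $q_\tau$ at the root, form a chain of Boolean nodes that test $\tau(1),\tau(2),\ldots$ in turn. An input exits the chain at the first assignment consistent with it. At each exit, attach a Boolean tree of rank at most $r-1$ equivalent to the corresponding subtree. Put arbitrary leaves where no input can arrive. Going up the chain, each node has one child of rank at most $r-1$ and another of rank at most $r$, so its own rank is at most $r$.
\end{proof}

\section{Hard Attention and Decoders}
\label{sec:dec}

\paragraph{Attention layer.}
A layer $L$ with $H$ heads and dimension $d$ consists of real $d\times d$ matrices $Q^{(h)},K^{(h)}$ for $h=1,\ldots,H$, real $d\times d$ matrices $W_1,W_2$, and a real $d\times dH$ matrix $W_O$. On a sequence $z_1,\ldots,z_m\in\mathbb{R}^d$, the $h$-th head gives $z_i$ the \emph{score} $\langle K^{(h)}z_i,Q^{(h)}z_m\rangle$. It selects the leftmost vector of maximal score, which we denote by $\head_h$. The output is
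\[
L(z_1,\ldots,z_m)=W_2\,\relu\left(W_1\left(z_m+W_O\begin{pmatrix}\head_1\\ \vdots\\ \head_H\end{pmatrix}\right)\right),
\]
where $\relu$ replaces negative coordinates by $0$. When $H=1$, we write $Q$ and $K$ without superscripts.

\paragraph{Decoders.}
A \emph{decoder} consists of a layer $L$, a \emph{positional encoding} $p\colon A\cup\{\eol\}\to\mathbb{R}^d$, and an \emph{output function} $\alpha\colon\mathbb{R}^d\to O$. Here $\eol$ is an end-of-line symbol, and $p$ and $\alpha$ are arbitrary. On input $\bar w=(\sigma_1,\ldots,\sigma_n)$, put
\[
x_i=p(i,\sigma_i),\qquad y_0=p(\eol),\qquad y_{t+1}=L(x_1,\ldots,x_n,y_0,\ldots,y_t).
\]
Each application of $L$ is an \emph{iteration}, or CoT step. The decoder \emph{computes $f$ in $r$ iterations} if $\alpha(y_r)=f(\bar w)$ for all $\bar w$.

\begin{definition}
The \emph{decoder depth} $\dd^{(H)}(f)$ is the least $r\ge0$ such that some decoder with $H$ heads, of any dimension, computes $f$ in $r$ iterations.
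\end{definition}

\section{One-Head Decoders vs Rank}
\label{sec:one}

\begin{theorem}[{\cite[Theorem 1]{BKS25}}]
\label{thm:one}
Every $f\colon\Sigma_1\times\ldots\times\Sigma_n\to O$ satisfies $\rk(f)=\dd^{(1)}(f)$.
\end{theorem}

A tree of depth $r$ over a-queries has at most $|A|^r$ leaves, so the proof below also gives a normal form.

\begin{corollary}
\label{cor:fixed}
If a one-head decoder computes $f$ in $r$ iterations, then so does one of dimension at most $|A|^r$ with $Q=-I$ and $K=W_O=W_1=W_2=I$.
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
\emph{(decoder $\implies$ tree)}
Suppose that we know $y_0,\ldots,y_t$. Order the assignments $a=(i,\sigma)$ by decreasing score $\langle Kp(a),Qy_t\rangle$, with smaller $i$ first in a tie. This a-query identifies the leftmost vector of maximal score among $x_1,\ldots,x_n$. Comparing it with $y_0,\ldots,y_t$, we find the vector selected by the head, and hence $y_{t+1}$. As $y_0$ does not depend on the input, $r$ a-queries determine $\alpha(y_r)$. Thus $\rk(f)\le\dd^{(1)}(f)$.

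\medskip

\emph{(tree $\implies$ decoder)}
Let $T$ be a depth-$r$ tree over a-queries that computes $f$. Draw $T$ so that, at each node, the answers that come \emph{later} in its ordering are further to the \emph{left}. Number the leaves $1,\ldots,d$ from left to right. Say that an assignment $a$ \emph{excludes} a leaf if no input consistent with $a$ reaches this leaf. Such an input answers every a-query with $a$ or with an earlier assignment. Therefore:
\begin{quote}
(A) The label of the edge entering a node $v$ excludes all leaves in the subtrees of the left siblings of $v$.
\end{quote}

The decoder has dimension $d$ and is given by
\[
Q=-I,\qquad K=W_O=W_1=W_2=I,\qquad p(\eol)_j=2^{-j},\qquad
p(a)_j=\begin{cases}-1&\text{if $a$ excludes leaf $j$,}\\ 0&\text{otherwise.}\end{cases}
\]
Let $\alpha(y)$ be the label of the first leaf whose coordinate in $y$ is non-zero, and let $\alpha(0)$ be arbitrary.

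Fix an input $\bar w=(\sigma_1,\ldots,\sigma_n)$. Coordinatewise, every $x_i$ is non-positive and every $y_s$ is non-negative. So the score $-\langle z,y_t\rangle$ is at least $0$ for $z=x_i$ and at most $0$ for $z=y_s$. Since ties go to the left, the head selects some $x_i$, and
\[y_{t+1}=\relu(y_t+x_i).\]
Think of the coordinates of $y_t$ as weights of the leaves. They never exceed $1$, so this step \emph{erases} (sets to $0$) the leaves excluded by $(i,\sigma_i)$ and changes nothing else. The score of $x_i$ is exactly the total weight that it would erase. In other words, among the assignments consistent with $\bar w$, the decoder picks one that leaves the least total weight. Now, the leaves $1,\ldots,m$ are all erased if and only if the total weight is less than $2^{-m}$. If some choice takes the weight below this threshold, then so does the best choice. Therefore:
\begin{quote}
(B) If some assignment consistent with $\bar w$ excludes all remaining leaves in an initial segment $\{1,\ldots,m\}$, then the next iteration erases all of them.
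\end{quote}

Let $v_t$ be the node that $\bar w$ reaches after $t$ queries, with $v_{t+1}=v_t$ if $v_t$ is a leaf. We claim that \emph{after $t$ iterations, all leaves to the left of the subtree of $v_t$ are erased}. For $t=0$ there are none. Suppose that the claim holds for $t$, and that $v_{t+1}\ne v_t$. The leaves to the left of the subtree of $v_{t+1}$ form an initial segment, and those that remain lie in the subtrees of the left siblings of $v_{t+1}$. By (A), they are excluded by the answer of $\bar w$ at $v_t$, which is consistent with $\bar w$. By (B), the next iteration erases them. This proves the claim.

The leaf $v_r$ is reached by $\bar w$, so no assignment consistent with $\bar w$ excludes it, and it is never erased. Hence it is the first remaining leaf after $r$ iterations, and $\alpha(y_r)=f(\bar w)$. Thus $\dd^{(1)}(f)\le\rk(f)$.
\end{proof}

\paragraph{An example: Two bits.}
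Let $T$ read $\sigma_1$ and then $\sigma_2$, with leaves $11,10,01,00$ from left to right. On input $10$ we have
\[
y_0=(\tfrac12,\tfrac14,\tfrac18,\tfrac1{16}),\qquad x_1=(0,0,-1,-1),\qquad x_2=(-1,0,-1,0).
\]
The scores of $x_1$ and $x_2$ are $3/16$ and $5/8$. Unlike the tree, the decoder reads the second bit first. It obtains $y_1=(0,\frac14,0,\frac1{16})$ and then $y_2=(0,\frac14,0,0)$, which points to the leaf $10$.

\section{Multihead Decoders vs Multihead Rank}
\label{sec:multi}

An \emph{$H$-degree a-query} asks $H$ a-queries at once and returns the tuple $(q_{\tau_1}(\bar w),\ldots,q_{\tau_H}(\bar w))$.

\begin{definition}[\cite{BKS25}]
The \emph{$H$-head rank} $\rk^{(H)}(f)$ is the least $r$ such that some decision tree of depth $r$, all of whose queries are $H$-degree a-queries, computes $f$.
\end{definition}

\begin{theorem}[{\cite[Theorem 2]{BKS25}}]
\label{thm:multi}
Every $f\colon\Sigma_1\times\ldots\times\Sigma_n\to O$ satisfies $\rk^{(H)}(f)=\dd^{(H)}(f)$ for all $H\ge1$.
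\end{theorem}

\begin{proof}
\emph{(decoder $\implies$ tree)}
As before, once $y_0,\ldots,y_t$ are known, one a-query determines the choice of each head. So one $H$-degree a-query determines $y_{t+1}$.

\medskip

\emph{(tree $\implies$ decoder)}
Let $T$ be a depth-$r$ tree over $H$-degree a-queries that computes $f$. Suppose that the edge entering a node $u$ is labeled $(a_1,\ldots,a_H)$, and that the parent of $u$ uses the orderings $\tau_1,\ldots,\tau_H$. Write $k_h(u)$ for the position of $a_h$ in $\tau_h$. Make $H$ drawings of $T$. In the $h$-th drawing, siblings go from left to right in decreasing lexicographic order of $(k_h,k_1,\ldots,k_H)$. Let $\mu_h$ give weight $2^{-j}$ to the $j$-th leaf of this drawing.

Again take one coordinate per leaf, and define $p(a)$ for $a\in A$ as before. Set
\[
Q^{(h)}=-\mathrm{diag}(\mu_h),\qquad K^{(h)}=W_1=W_2=I,\qquad W_O=(I\ \cdots\ I),\qquad p(\eol)=(1,\ldots,1).
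\]
Define $\alpha$ as before, using the first drawing.

Fix an input $\bar w$. The scores have the same signs as in the one-head case, so every head selects some $x_i$, and
\[y_{t+1}=\relu(y_t+\head_1+\ldots+\head_H).\]
Thus $y_t$ is the indicator vector of the remaining leaves, and an iteration erases every leaf excluded by at least one of the selected assignments. The score of $x_i$ in head $h$ is the $\mu_h$-weight that $x_i$ alone would erase. So head $h$ by itself guarantees (B) for the $h$-th drawing.

Define $v_t$ as before. We claim that after $t$ iterations, in every drawing, all leaves to the left of the subtree of $v_t$ are erased. For $t=0$ there are none. Suppose that the claim holds for $t$, and that $\bar w$ moves from $v_t$ to $v_{t+1}$ along an edge labeled $(a_1,\ldots,a_H)$. For each $h$, consider the children $u$ of $v_t$ with
\begin{equation}
\label{eq:late}
k_h(u)>k_h(v_{t+1}).
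\end{equation}
They are the leftmost children of $v_t$ in the $h$-th drawing, and $a_h$ excludes all leaves in their subtrees. By the induction hypothesis and (B), the next iteration erases these leaves. Since the orders are lexicographic, a left sibling $u$ of $v_{t+1}$ in any drawing satisfies \eqref{eq:late} for some $h$. This proves the claim for $t+1$.

As before, $v_r$ is never erased, so $\alpha(y_r)=f(\bar w)$.
\end{proof}

\section{Final Remarks}
\label{sec:final}

The definition of decoder depth restricts neither dimension nor precision, and the two proofs of Theorem~\ref{thm:one} use these resources differently. Our dimension $d$ is the number of leaves, while the construction of \cite{BKS25} has more coordinates than the tree has nodes. On the other hand, our weights go down to $2^{-d}$, while theirs involve only $0$, $\pm1$ and fractions $1/k$ with $k\le|A|$. Their construction therefore remains preferable when precision is limited. We leave open how much precision is needed to match the rank with the fixed layer of Corollary~\ref{cor:fixed}.

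\end{document}
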